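# Local perfect recall is not recursively axiomatizable in next-step Epistemic Temporal Logic from K4 to S4.2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Witzel's local condition for perfect recall is first-order, and it is defined by a Sahlqvist formula whose temporal operators look only one step ahead. We ask whether its logic is decidable for an agent with positive but not negative introspection. We show that for a single K4, KD4, S4 or S4.2 agent, the valid next-step formulas (with no bound on the number of atoms) are not even recursively enumerable. This holds whether or not protocols are required to be finite, and it needs only one event and two nested next-step operators. In contrast, history consistency, which is equivalent to the local condition in S5, gives an S4 agent a logic that is decidable in exponential time, both on forests and on trees over at least two events.

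## 1 Introduction

An agent with perfect recall can use what he knew earlier to rule out possibilities now. When knowledge satisfies S5, the usual formalizations of this idea agree. Witzel [11] showed that they come apart in weaker settings, and he compared three of them in Epistemic Temporal Logic (ETL) with next-step operators.

The first notion, based on epistemic experience, forces both positive and negative introspection [11, Proposition 5.2]. An agent without negative introspection, such as one whose knowledge obeys S4 or the logic S4.2 advocated by Stalnaker [10], is left with the other two. *History consistency* requires every present possibility to extend an earlier one. Witzel's *local* version also constrains the intermediate histories. It speaks only of single steps and is defined by the formulas

$$\langle e\rangle Lp\to Lp\vee L\Diamond p\vee\langle e\rangle L\Diamond p. \tag{$\star$}$$

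We ask whether this locality makes reasoning effective: is the next-step logic of one positively introspective agent with local perfect recall decidable?

The known results suggest that it should be. For S5 agents with perfect recall, the logic of knowledge and linear time is decidable even with "until". It becomes undecidable once there are two agents and common knowledge [4; 3, Table 1]. An unprinted comment in the source file of [11] asks whether the formulations of perfect recall differ in complexity, raising the possibility that the new one avoids such undecidability encodings.

We find the opposite. For a single K4, KD4, S4 or S4.2 agent, the logic of local perfect recall has no complete recursive axiomatization, on finite or on arbitrary protocols. On S4 forests, replacing the local condition by history consistency restores decidability.

The closest earlier results concern two-dimensional logics. Synchronous perfect recall says that stepping back in time preserves accessibility, which is the condition of expanding domains with time reversed. Konev, Wolter and Zakharyaschev [6] proved undecidability and non-axiomatizability results for transitive relations on expanding domains, using long-range operators over infinite time. Over finite time, Gabelaia et al. [2] proved decidability of the corresponding expanding products. Our lower bound needs neither long-range operators nor infinite time.

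We borrow three ideas. Encoding counter machines backwards, by alternating steps along two relations, is used by Hampson and Kurucz [5]. Machines with incrementing errors are used by Demri and Lazić [1]. Removing errors by conserving a budget goes back to Mayr [7].

Section 2 fixes the framework, and Section 3 introduces the machines. In Section 4 we encode them using local perfect recall. Section 5 treats history consistency, and Section 6 discusses what remains open.

## 2 ETL and perfect recall

Fix a finite nonempty set $E$ of **events**. A **protocol**, or **tree**, is a nonempty prefix-closed subset of $E^*$, whose elements are **histories**. A **forest** is a disjoint union of trees. We write $x\preceq y$ if $x$ is a prefix of $y$ in the same tree, and $x^-$ for the parent of a non-root $x$. A **line** is a tree contained in $\{e\}^*$ for some event $e$. Protocols and forests are finite in [11]. We consider both finite and arbitrary ones.

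A **frame** is a forest with a binary relation $\sim$ on its histories. If $x\sim y$, we say that $x$ **sees** $y$. A frame is **K4** if $\sim$ is transitive, **KD4** if it is also serial, and **S4** if it is reflexive and transitive. An S4 frame is **S4.2** if any two histories seen by a common history also see a common history.

Formulas are built from a countably infinite supply of atoms using $\neg$, $\wedge$, $K$ and $\langle e\rangle$ for $e\in E$. A **model** is a frame with a valuation. The formula $K\varphi$ holds at $x$ if $\varphi$ holds at every history that $x$ sees. The formula $\langle e\rangle\varphi$ holds at $x$ if $xe$ exists and satisfies $\varphi$. We put $L=\neg K\neg$, $\Diamond\varphi=\bigvee_e\langle e\rangle\varphi$ and $\Box=\neg\Diamond\neg$. The **temporal depth** of a formula is its greatest nesting of event modalities.

**Definition 2.1** ([11]). A frame has $\mathsf{PR_{hc}}$ (**history consistency**) if, whenever $x\sim y$ and $x$ is not a root, $x^-$ sees some prefix of $y$. It has $\mathsf{PR^\ell_{hc}}$ (**local perfect recall**) if, whenever $x\sim y$ and $x$ is not a root, one of the following holds:

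- (i) $x^-\sim y$;
- (ii) $y$ is not a root and $x^-\sim y^-$;
- (iii) $y$ is not a root and $x\sim y^-$.

$\mathsf{PR^\ell_{hc}}$ implies $\mathsf{PR_{hc}}$, by induction on the length of $y$. On S5 frames the two are equivalent [11, Section 4].

## 3 Token machines

A **token machine** has finitely many states, a finite nonempty set $C$ of counters, and finitely many instructions. Each instruction $\delta$ has a source state and a target state. It either **tests** a counter for zero or **moves** a token from one counter to a different one. For a move from $c$ to $c'$, let $D_\delta$ and $I_\delta$ be the unit vectors of $c$ and $c'$, respectively. For a test, let both be zero. Vectors are compared componentwise.

A **faulty run** is a sequence of pairs $(\delta_t,v_t)$, with $v_t\in\mathbb N^C$, such that:

- the target of $\delta_t$ is the source of $\delta_{t+1}$;
- $v_t(c)=0$ if $\delta_t$ tests $c$;
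- $v_{t+1}\ge v_t+I_{\delta_t}-D_{\delta_t}$.

The run is **exact** if equality always holds in the last condition. A **cycle** is a finite exact run with at least one step whose first and last pairs coincide. The **total** at time $t$ is $\sum_c v_t(c)$. Totals never decrease, and a step that preserves the total is exact.

**Fact 3.1.** *If a token machine has arbitrarily long faulty runs whose totals have a common bound, then it has a cycle.*

*Proof.* A sufficiently long such run repeats a pair. Between the two occurrences the total is constant. ∎

We use Minsky's theorem that halting from empty counters is $\Sigma^0_1$-complete for deterministic two-counter machines [8].

**Lemma 3.2** (cf. [7]). *From a two-counter machine $M$ one can compute a token machine $N$ such that:*

1. *if $M$ halts, then $N$ has a cycle that tests every counter;*
2. *if $N$ has a cycle, then $M$ halts.*

*Proof.* Assume that $M$ has counters $c_1,c_2$ and a single halting state, distinct from its initial state. Give $N$ two further counters $b,b'$. To simulate a step of $M$, it first moves a token from $b$ to $b'$. It then performs the operation of $M$, taking increments from $b$ and returning decrements to $b$.

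The halting state is the first of four *cleaning* states. In turn, they empty $b$ into $b'$, then $b'$ into $b$, then $c_1$ into $b$, and then $c_2$ into $b$. Each has a loop that moves one token, and each is left by testing the emptied counter. The last test leads to the initial state.

If $M$ halts in $n$ steps, starting with $b=2n$ and all other counters empty gives a cycle that tests every counter.

Conversely, a cycle cannot avoid the cleaning states, since $b'$ would strictly increase. It cannot stay among them, since each loop strictly decreases a counter. So it passes through all four, enters the initial state with $c_1=c_2=0$, and from there simulates $M$ correctly until the halting state. ∎

## 4 Encoding machines with local perfect recall

The following is our main result.

**Theorem 4.1.** *Let $\mathcal C$ be a class of transitive frames with $\mathsf{PR^\ell_{hc}}$. Suppose that either*

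- *(a) all frames in $\mathcal C$ are finite, and $\mathcal C$ contains all finite S4.2 lines with $\mathsf{PR^\ell_{hc}}$; or*
- *(b) $\mathcal C$ contains all infinite S4.2 lines with $\mathsf{PR^\ell_{hc}}$.*

*Then validity on $\mathcal C$ is $\Pi^0_1$-hard, already for formulas of temporal depth two.*

We first give the intuition. Suppose that after one event the agent sees histories of a kind that he previously neither saw nor expected in one step. Only condition (iii) can account for them, so he sees their parents too. A single $K$ thus controls stretches of time of unbounded length.

Along such a stretch we write the instructions of a machine, to be executed towards the past. The value of a counter is the number of its decrements in a marked interval reaching back from the present. Passing to the parent performs a decrement. An epistemic step can only lengthen the marked interval, so demanding a change of parity performs an increment, possibly one that is too large. To remove these errors we bound the totals. In finite models this is automatic, while in arbitrary models it needs a second construction.

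### 4.1 Defining the formulas

Fix a token machine $N$ and an event $e$. We use these atoms:

- $p_\delta$ for each instruction $\delta$;
- a clock bit $k$, a flag $f$, and a marker $g$;
- for each counter $c$, atoms $n_c$ (the marked interval), $o_c$ (odd value) and $s_c$ (a test of $c$ occurs in the stretch).

Put
$$a=\bigvee_\delta p_\delta,\qquad \mathit{idle}=\neg(a\vee g)\wedge\Box\neg(a\vee g),\qquad \mathit{test}_c=\bigvee_{\delta\text{ tests }c}p_\delta .$$
A history is **active** if it satisfies $a$, **flagged** if it satisfies $f$, and a **gate** if it satisfies $g$. A **label** is a formula $p_\delta\wedge k$ or $p_\delta\wedge\neg k$. For $u\in\mathbb N^C$, the formula $\mathit{odd}_u$ says that $o_c$ holds for exactly those $c$ with $u(c)$ odd.

A formula containing $\pm$ or $\mp$ stands for its two readings, with $+$ meaning unnegated and $-$ negated. Let $\theta$ be the conjunction of all instances of the following:

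1. At most one of the atoms $g$ and $p_\delta$ is true.
2. $a\wedge\pm k\to\Box(a\to\mp k)$.
3. $p_\delta\to\Box\neg p_{\delta'}$, if the target of $\delta'$ is not the source of $\delta$.
4. $\mathit{test}_c\to\neg n_c$.
5. $\neg a\to\Box(a\to\neg f\wedge\neg n_c)$.
6. $a\wedge\neg n_c\to\neg o_c$, together with
   - $a\wedge\pm o_c\to\Box(p_\delta\wedge n_c\to\pm o_c)$, if $D_\delta(c)=0$;
   - $a\wedge\pm o_c\to\Box(p_\delta\wedge n_c\to\mp o_c)$, if $D_\delta(c)=1$.
7. $\chi\to K(\chi\vee\mathit{idle})$, where $\chi$ is a label or a formula $a\wedge n_c$.
8. $f\to\Box\neg a$.
9. $p_\delta\wedge\neg f\wedge\mathit{odd}_u\to L(a\wedge f\wedge\mathit{odd}_{u+I_\delta})$, for $u\in\{0,1\}^C$.

For arbitrary protocols we also use the conjunction $\gamma$ of all instances of:

10. $s_c\to a$ and $\neg s_c\to\Box(s_c\to\mathit{test}_c)$.
11. $\Diamond g\to s_c$ and $\pm k\to\Box(g\to\pm k)$.
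12. $g\to K(\neg a\to\Box\neg a)$.
13. $g\wedge\pm k\to L(g\wedge\mp k)$.

Finally, define
$$\alpha_N=K\,\mathit{idle}\wedge\langle e\rangle\big(K\theta\wedge L(a\wedge\neg f)\big),$$
$$\beta_N=K\,\mathit{idle}\wedge\langle e\rangle\big(K(\theta\wedge\gamma)\wedge Lg\big).$$
Both formulas have temporal depth two and are computable from $N$.

### 4.2 Extracting runs from models

Throughout this subsection, let $K\,\mathit{idle}\wedge\langle e\rangle K\theta$ hold at a history $h$ of a transitive model with $\mathsf{PR^\ell_{hc}}$. Let $U$ be the set of histories that $he$ sees. Then $\theta$ holds throughout $U$, and by transitivity $U$ is closed under $\sim$.

**Observation 4.2.** *Every active history and every gate in $U$ has a parent, which is in $U$.*

*Proof.* Let $y$ be such a history, and apply $\mathsf{PR^\ell_{hc}}$ to $he\sim y$. Neither $y$ nor a parent of $y$ is idle, so $h$ sees neither. This leaves (iii). ∎

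The **trace** of an active history $x$ is the longest sequence $x_0=x,\ x_1=x_0^-,\ \dots,\ x_\ell=x_{\ell-1}^-$ of active histories. It is finite, because histories are. If $x\in U$, the whole trace lies in $U$, and $x_\ell$ has an inactive parent in $U$. We then write $\delta(x)$ for the instruction at $x$, which is unique by (1), and put
$$\mathrm{ins}(x)=\delta(x_0)\dots\delta(x_\ell).$$

The next lemma shows that traces are related in lockstep.

**Lemma 4.3.** *Let $x,y\in U$ be active with $x\sim y$. Then the trace of $y$ is at least as long as that of $x$. For each $x_i$ in the trace of $x$, we have $x_i\sim y_i$, and these two histories have the same label.*

*Proof.* Since $y$ is not idle, it has the label of $x$ by (7). By induction, it suffices to show that if $x^-$ is active, then $y^-$ is active and $x^-\sim y^-$. Note that $y^-$ is in $U$ and is not idle.

Apply $\mathsf{PR^\ell_{hc}}$ to $x\sim y$. In case (i), formula (7) gives $y$ the label of $x^-$. Then $x$ and $x^-$ have the same clock bit, contrary to (2). In case (iii), formula (7) gives $y^-$ the label of $x$, and hence of $y$, again contrary to (2). So $x^-\sim y^-$, and $y^-$ is active by (7). ∎

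For active $x\in U$, define $v(x)\in\mathbb N^C$ by
$$v(x)(c)=\begin{cases}v(x^-)(c)+D_{\delta(x)}(c)&\text{if $n_c$ holds at $x$,}\\ 0&\text{otherwise.}\end{cases}$$
In the first case $x^-$ is active by (5), so this is a recursion along the trace. By (6) and induction, $x$ satisfies $\mathit{odd}_{v(x)}$.

**Observation 4.4.** *If $x,y\in U$ are active and $x\sim y$, then $v(x)\le v(y)$.*

*Proof.* We use induction on the length of the trace of $x$. If $n_c$ fails at $x$, then $v(x)(c)=0$. Otherwise $x^-$ is active, and $n_c$ holds at $y$ by (7). Lemma 4.3 gives $\delta(x)=\delta(y)$ and $x^-\sim y^-$, so the induction hypothesis applies. ∎

**Lemma 4.5.** *Let $x\in U$ be active. Then $N$ has an infinite faulty run whose instruction sequence begins with $\mathrm{ins}(x^-)$ if $x$ is flagged, and with $\mathrm{ins}(x)$ otherwise. All its vectors have the form $v(z)$ for active $z\in U$.*

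*Proof.* By (5) and (8), the parent of a flagged active history in $U$ is active and unflagged. So we may assume that $x$ is unflagged.

Put $\delta=\delta(x)$. By (9), $x$ sees a flagged active $y$ with $v(y)\equiv v(x)+I_\delta \pmod 2$. With Observation 4.4 this gives $v(y)\ge v(x)+I_\delta$.

Let $x'=y^-$, which is active and unflagged. Since $\delta(y)=\delta$, the definition of $v$ gives
$$v(x')\ \ge\ v(y)-D_\delta\ \ge\ v(x)+I_\delta-D_\delta .$$
By (3), the target of $\delta$ is the source of $\delta(x')$. By (4), $v(x)(c)=0$ if $\delta$ tests $c$. So the passage from $(\delta(x),v(x))$ to $(\delta(x'),v(x'))$ is a step of a faulty run.

By Lemma 4.3, $\mathrm{ins}(x)$ is a prefix of $\mathrm{ins}(y)=\delta\,\mathrm{ins}(x')$. Iterating from $x'$ proves the claim. ∎

**Proposition 4.6.** *If $\alpha_N$ is satisfiable on a finite transitive frame with $\mathsf{PR^\ell_{hc}}$, then $N$ has a cycle.*

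*Proof.* The set $U$ contains an active history. Since $U$ is finite, the infinite run of Lemma 4.5 has bounded totals. Apply Fact 3.1. ∎

In an infinite model this run may make errors forever. The gates overcome this by producing longer and longer runs that lead into one fixed sequence of tests.

**Lemma 4.7.** *Suppose that $\gamma$ also holds throughout $U$, and let $y\in U$ be a gate. Then $y^-$ is active, and $\mathrm{ins}(y^-)$ contains a test of every counter. Moreover, there is a gate $y'\in U$ such that $\mathrm{ins}(y^-)$ occurs in $\mathrm{ins}(y'^-)$ as a contiguous subword preceded by at least one instruction.*

*Proof.* Put $x=y^-$, which lies in $U$. By (11) and (10), $x$ satisfies every $s_c$ and is active. For a given $c$, follow parents from $x$ as long as $s_c$ holds. By (10) we stay in the trace of $x$, and the last history reached satisfies $\mathit{test}_c$.

By (13), $y$ sees a gate $y'$ with the opposite clock bit. Put $x'=y'^-$. By (11), $x$ and $x'$ have opposite clock bits. Consider the list
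$$y',\ x'_0,\ x'_1,\ \dots,\ x'_\ell,$$
consisting of $y'$ and the trace of $x'$. Let $z$ be its last member that $y$ sees, and apply $\mathsf{PR^\ell_{hc}}$ to $y\sim z$.

In case (iii), the choice of $z$ forces $z=x'_\ell$. Then $y$ sees an inactive history with an active child, contrary to (12).

Hence $x$ sees $z$ or $z^-$. Neither is idle, so by (7) the one that $x$ sees is active and has the label of $x$. It is therefore some $x'_j$, and $j\ge1$ because the clock bits of $x$ and $x'$ differ. By Lemma 4.3, $\mathrm{ins}(x)$ is a prefix of $\mathrm{ins}(x'_j)$. ∎

**Proposition 4.8.** *If $\beta_N$ is satisfiable on a transitive frame with $\mathsf{PR^\ell_{hc}}$, then that frame is infinite and $N$ has a cycle.*

*Proof.* The set $U$ contains a gate $y$. Let $\mathrm{ins}(y^-)$ have length $m$. By iterating Lemma 4.7, we find active histories $x\in U$ such that $\mathrm{ins}(y^-)$ occurs in $\mathrm{ins}(x)$ at arbitrarily late positions. In particular, the frame is infinite.

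By Lemma 4.5, there are arbitrarily large $j$ for which some faulty run executes $\mathrm{ins}(y^-)$ at times $j,\dots,j+m-1$. Each counter is zero at one of these times, and it drops by at most one per step. So $v_j(c)<m$ for every $c$.

Totals never decrease, so all totals up to time $j$ are below $m|C|$. This bound is independent of $j$, and Fact 3.1 applies. ∎

### 4.3 Building lines from cycles

For the converse we write finite pieces of a periodic run one after another.

**Proposition 4.9.** *Suppose that $N$ has a cycle that tests every counter. Then $\alpha_N$ is satisfiable on a finite S4.2 line with $\mathsf{PR^\ell_{hc}}$, and $\beta_N$ on an infinite one.*

*Proof.* Repeat the cycle to obtain an exact run $(\delta_t,v_t)_{t\in\mathbb Z}$ with an even period $P>0$. Write $I_t,D_t$ for $I_{\delta_t},D_{\delta_t}$.

*Segments.* Let $t\in\mathbb Z$, $\ell\ge P$, and $u\in\mathbb N^C$ with $u\le v_t+I_t$. Define
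$$u_t=u,\qquad u_{j+1}=\max(0,\,u_j-D_j).$$
By induction and exactness, $u_j\le v_j$ for all $j>t$. Each counter is tested at some time in $(t,t+P]$, and the $u_j$ do not increase. Hence $u_{t+\ell}=0$.

The **segment** $S(t,u,\ell)$ consists of consecutive active histories with indices $t+\ell,\ t+\ell-1,\ \dots,\ t$, in this temporal order. The atoms true at index $j$ are:

- $p_{\delta_j}$;
- $k$ if $j$ is even, and $f$ if $j=t$;
- $n_c$ if $u_j(c)>0$, and $o_c$ if $u_j(c)$ is odd;
- $s_c$ if one of $\delta_j,\dots,\delta_{t+\ell}$ tests $c$.

If $u=0$, the segment ends with one further history, a gate. It satisfies $g$, has the clock bit of index $t$, and satisfies no other atom. Segments depend on $t$ only modulo $P$, and we identify them accordingly.

*The lines.* A **separator** is a non-root history satisfying no atom. The finite line consists of a root satisfying no atom, followed by all segments with $\ell=P$, each preceded by one separator. The infinite line is built in the same way from an enumeration of all segments. In both, the root is idle.

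The relation $\sim$ consists of exactly the following pairs.

- Every history sees the root.
- A separator sees every history.
- An active $x$ sees an active $y$ if the trace of $y$ is at least as long as that of $x$, and each $y_i$ corresponding to an $x_i$ has the label of $x_i$ and satisfies every $n_c$ true at $x_i$.
- A gate $x$ sees a member $y$ of a segment if $x^-$ sees some active $y'\preceq y$ in that segment.

For active histories, $x\sim y$ clearly implies $x_i\sim y_i$ along the trace of $x$.

*The frames are S4.2.* Reflexivity is immediate, taking $y'=x^-$ for a gate $x$. Any two histories see the root.

For transitivity, let $x\sim y\sim z$. The claim is immediate unless $x$ is a gate and neither $y$ nor $z$ is the root. In that case, choose an active $y'\preceq y$ in the segment of $y$ with $x^-\sim y'$. Let $\bar y$ be $y$ if $y$ is active, and $y^-$ if $y$ is a gate. Then $\bar y$ sees an active $\bar z\preceq z$ in the segment of $z$. Also $y'=\bar y_i$ for some $i$. So $x^-\sim\bar y_i\sim\bar z_i$, which gives $x^-\sim\bar z_i$ and hence $x\sim z$.

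*The frames have $\mathsf{PR^\ell_{hc}}$.* Let $x\sim y$ with $x$ not the root. If $y$ is the root, (i) holds. Otherwise there are three cases.

- If $x$ is a separator, (iii) holds.
- If $x$ is active, then (i) holds when $x^-$ is a separator, and (ii) holds when $x^-$ is active.
- If $x$ is a gate, take $y'$ as in the definition of $\sim$. Then (i) holds if $y'=y$, and (iii) holds otherwise.

*The formulas hold.* Formulas (1)–(3), (8), (10) and (11) follow directly from the valuation. Formula (4) holds because $u_j\le v_j+I_j$, and $I_j=0$ at a test. Formula (5) holds because $\ell>0$ and $u_{t+\ell}=0$. For (6), note that $u_j(c)>0$ implies $u_j(c)=u_{j+1}(c)+D_j(c)$. Formula (7) is built into $\sim$. Formula (12) holds because gates see no separators, and separators are the only inactive histories with an active child.

For (9), let $x$ have index $j>t$ in $S(t,u,\ell)$. Since $u_j\le v_j$, the line contains the segment $S(j,u_j+I_j,\ell)$. Let $y$ be its flagged history, which has the required parities. The trace of $y$ is longer than that of $x$, and corresponding labels agree. The vectors along the trace of $y$ dominate those along the trace of $x$, since the recursion defining them is monotone. So $x\sim y$.

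Finally, (13) holds on the infinite line. The flagged history of $S(t,0,\ell)$ sees the history with index $t$ in $S(t-1,0,\ell+1)$. So the gate of the former segment sees the gate of the latter, which has the opposite clock bit.

Thus $\theta$ holds everywhere on the finite line, and $\theta\wedge\gamma$ holds everywhere on the infinite line. The root is idle and sees only itself, while its child sees everything. So the roots satisfy $\alpha_N$ and $\beta_N$, respectively. ∎

*Proof of Theorem 4.1.* Given a two-counter machine $M$, compute $N$ as in Lemma 3.2. In case (a), Propositions 4.6 and 4.9 show that $\neg\alpha_N$ is valid on $\mathcal C$ exactly when $M$ does not halt. In case (b), Propositions 4.8 and 4.9 show the same for $\neg\beta_N$. ∎

**Corollary 4.10.** *Consider the K4, KD4, S4 or S4.2 frames with $\mathsf{PR^\ell_{hc}}$, on trees or on forests. Validity on the finite frames is $\Pi^0_1$-complete. Validity on all frames is $\Pi^0_1$-hard, and this logic lacks the finite model property. None of these logics has a sound and complete recursive axiomatization.*

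*Proof.* Hardness is Theorem 4.1, and a $\Pi^0_1$-hard set is not recursively enumerable. Finite countermodels can be enumerated, which gives the upper bound. If $M$ halts, then $\beta_N$ has an infinite model but no finite one, by Propositions 4.9 and 4.8. ∎

*Remark 4.11.* Sahlqvist's theorem, used in [11], does make S4 plus $(\star)$ complete for the Kripke frames satisfying the corresponding first-order conditions. In those frames, pasts need not be finite or unique. Corollary 4.10 shows that no recursive set of further axioms turns this into completeness for protocols.

## 5 Contrasting the two conditions in S4

Observation 4.2 depends on the intermediate histories that $\mathsf{PR^\ell_{hc}}$ requires the agent to see. We now show that in S4 this requirement is what causes undecidability.

**Theorem 5.1.** *On S4 forests with $\mathsf{PR_{hc}}$, every satisfiable formula has a finite model, and validity is decidable in exponential time. If $|E|\ge2$, the same holds on S4 trees with $\mathsf{PR_{hc}}$.*

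### 5.1 Describing histories by words

Fix a formula $\varphi$ of temporal depth $d$. For $0\le r\le d$, let $\mathrm{Sub}_r$ be the set of its subformulas of temporal depth at most $r$.

A **letter** $\sigma$ of **level** $r$ is a subset of $\mathrm{Sub}_r$, tagged with $r$, that respects the Boolean connectives and contains $\psi$ whenever it contains $K\psi$. We use two relations on letters. Let $\sigma$ have level $r$.

- $\sigma\trianglelefteq\tau$ if $\tau$ has level at least $r$ and contains every formula $K\psi\in\sigma$.
- $\sigma\to_e\tau$ if $\tau$ has level at least $r-1$ and, for all $\langle e\rangle\psi\in\mathrm{Sub}_r$, we have $\langle e\rangle\psi\in\sigma$ exactly when $\psi\in\tau$.

A **word** is a sequence $\sigma_0e_1\sigma_1\dots e_m\sigma_m$ with $m\ge0$ and $\sigma_{i-1}\to_{e_i}\sigma_i$ for each $i$. A letter of level $0$ can be followed by any event and any letter.

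We write $u\sqsubseteq w$ if there is a weakly increasing map from the letter positions of $u$ to those of $w$ that sends the last position to the last, and each letter $\sigma$ to a letter $\tau$ with $\sigma\trianglelefteq\tau$. This is a preorder.

A set $X$ of words is **closed** if it contains every word that is a prefix of a member, and if for every $u\in X$, with last letter $\sigma$ of level $r$, the following hold.

- (K) For each $K\psi\in\mathrm{Sub}_r\setminus\sigma$, there is $w\in X$ with $u\sqsubseteq w$ whose last letter omits $\psi$.
- (E) For each $\langle e\rangle\psi\in\sigma$, some word $ue\tau$ is in $X$.

**Lemma 5.2.** *If a finite closed set $X$ contains a word whose last letter contains $\varphi$, then $\varphi$ is satisfiable on a finite S4 forest with $\mathsf{PR_{hc}}$.*

*Proof.* For each $u\in X$ build a tree $T_u\subseteq X$, starting with the prefixes of $u$. As long as some member $w$ and event $e$ have an extension $we\tau$ in $X$ but none in $T_u$, add one. Each node has at most one child per event, so $T_u$ can be identified with a protocol.

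Take the disjoint union of these trees. Relate nodes by $\sqsubseteq$ on their words, and read the valuation from last letters. The frame is S4. It has $\mathsf{PR_{hc}}$, because a map witnessing $u\sqsubseteq w$ restricts to a map witnessing $u^-\sqsubseteq w'$ for a prefix $w'$ of $w$.

We claim that at a node whose last letter $\sigma$ has level $r$, a formula of $\mathrm{Sub}_r$ is true exactly when it belongs to $\sigma$. We use induction on the formula, the atomic and Boolean cases being immediate. If $K\psi\in\sigma$, then every node seen has a last letter of level at least $r$ that contains $K\psi$, and hence $\psi$. If $K\psi\notin\sigma$, condition (K) supplies a node refuting $\psi$. The case of $\langle e\rangle\psi$ follows from (E) and the definition of $\to_e$, since $\psi\in\mathrm{Sub}_{r-1}$. ∎

### 5.2 Bounding the words

**Lemma 5.3.** *If $\varphi$ is satisfiable on an S4 forest with $\mathsf{PR_{hc}}$, then there is a closed set of words, each with at most $(d+2)^2$ letters, in which some last letter contains $\varphi$.*

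*Proof.* Fix such a model. Let $x|r$ be the letter of level $r$ consisting of the formulas of $\mathrm{Sub}_r$ true at $x$. By transitivity, $x\sim y$ and $r\le r'$ imply $x|r\trianglelefteq y|r'$.

Call a history **deep** if it has a descendant at distance $d$, and **doomed** if it sees no deep history. Doomed histories have three properties:

- Everything seen by a doomed history is doomed, by transitivity.
- Every child of a doomed history is doomed, by $\mathsf{PR_{hc}}$, since prefixes of deep histories are deep.
- A path of doomed histories has at most $d$ members, since by reflexivity its first member is not deep.

An **$r$-block** is a word with letters $x_0|r,\ x_1|(r-1),\ \dots,\ x_m|(r-m)$, where $m\le r\le d$ and each $x_{i+1}$ is a child of $x_i$ by the event shown in the word. It is **complete** if $m=r$. Every deep history starts a complete $r$-block for each $r\le d$. A **tail** is a word with letters $x_0|d,\dots,x_m|d$, obtained in the same way from a path of doomed histories.

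Let $X$ consist of the nonempty concatenations $B_1\dots B_n$ and $B_1\dots B_nT$, joined by arbitrary events, such that:

- $B_i$ is an $r_i$-block, with $r_1>\dots>r_n$;
- $T$ is a tail;
- every block followed by another piece is complete.

These are words, because complete blocks end at level $0$. Each has at most $(d+1)(d+2)/2+d\le(d+2)^2$ letters. The set $X$ is closed under prefixes, and it contains the one-letter word $x|d$ for a history $x$ satisfying $\varphi$.

Let $u\in X$. Write it as $u'B$, where $B$ is its last piece and comes from a path $x_0,\dots,x_m$.

For (E), the last letter has positive level and $x_me$ exists. Extending the path by $x_me$ extends the block or the tail.

For (K), choose $y_m$ refuting $\psi$ with $x_m\sim y_m$. Repeated use of $\mathsf{PR_{hc}}$ gives $y_0\preceq\dots\preceq y_m$ with $x_i\sim y_i$ for all $i$.

If $B$ is a tail, then $y_0$ is doomed, so the path from $y_0$ to $y_m$ gives a tail $B'$. Take $w=u'B'$. Mapping $u'$ identically and each $x_i$ to $y_i$ shows $u\sqsubseteq w$.

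If $B$ is an $r$-block, let $j$ be the least index such that $x_j$ is doomed or $j=m$. For each $i<j$, choose a deep history that $x_i$ sees, and a complete $(r-i)$-block $B'_i$ starting there. If $x_j$ is doomed, let $B'$ be the tail given by the path from $y_j$ to $y_m$. Otherwise $j=m$, and we let $B'$ be the one-letter block $y_m|(r-m)$. Then
$$w=u'B'_0\dots B'_{j-1}B'$$
lies in $X$. To see that $u\sqsubseteq w$, map $u'$ identically, map $x_i$ to the first letter of $B'_i$ for $i<j$, and map $x_i$ to $y_i$ for $i\ge j$.

In both cases the last letter of $w$ omits $\psi$. ∎

*Proof of Theorem 5.1.* The two lemmas give the finite model property. They also show that $\varphi$ is satisfiable exactly when it belongs to a last letter in the largest closed set of words with at most $(d+2)^2$ letters. This set exists because unions of closed sets are closed.

There are $2^{O(|\varphi|^3)}$ words of that length. As in Pratt's elimination method [9], we compute the largest closed set by repeatedly deleting words that lack a required prefix or witness. This takes exponential time.

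If $|E|\ge2$, attach the roots of a finite forest model as the leaves of a new binary tree, and let every new history see everything. The resulting tree is S4. It has $\mathsf{PR_{hc}}$, since the only new instances concern histories whose parent sees everything. The old histories have no new children or accessibilities, so they satisfy the same formulas. ∎

### 5.3 Formulas of temporal depth one

For S4 forests, the temporal depth in Theorem 4.1 cannot be lowered.

**Proposition 5.4.** *On S4 forests, finite or arbitrary, the same formulas of temporal depth at most one are valid under $\mathsf{PR^\ell_{hc}}$ and under $\mathsf{PR_{hc}}$. In particular, their validity is decidable.*

*Proof.* Since $\mathsf{PR^\ell_{hc}}$ implies $\mathsf{PR_{hc}}$, by Theorem 5.1 it suffices to turn a finite S4 model of such a formula into a finite S4 model with $\mathsf{PR^\ell_{hc}}$.

For each pair of histories $x,y$, make a tree with root $(x,y,0)$, a copy of $x$. For each child $z=xe$, give this root an $e$-child $(z,y,1)$, a copy of $z$. Give that node a single child $(z,y,2)$, a copy of $y$. Copies inherit the valuation. The accessibilities are exactly:

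- $(x,y,0)\sim(x',y',0)$ if $x\sim x'$;
- $(z,y,1)\sim(z,y',1)$ always;
- $(z,y,1)\sim(z,y',2)$ if $z\sim y'$;
- $(z,y,2)\sim(z,y',2)$ if $y\sim y'$.

This relation is reflexive and transitive. The second and fourth kinds of pairs satisfy (ii), and the third satisfies (iii).

The map from copies to originals is a bounded morphism for $\sim$, so it preserves formulas of temporal depth zero. Roots see only roots, and their children copy the children of their originals. By induction on formulas, the map therefore preserves formulas of temporal depth one at roots. Every history has a copy that is a root. ∎

## 6 Conclusions

The local condition refines history consistency by asking the agent to consider possible the intermediate steps of any development he considers possible. In S5 this changes nothing. On S4 forests it turns a logic decidable in exponential time into one with no complete recursive axiomatization, and the difference first appears at temporal depth two. The condition mentions only single steps, but it can be applied repeatedly along a history, and in this way knowledge does the work of a long-range temporal operator.

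Two questions remain. Our models have mutually inaccessible histories that are seen from a common history, so the argument does not cover S4.3, and we do not know whether local perfect recall is decidable there. For arbitrary protocols we have proved only the lower bound $\Pi^0_1$, and the exact degree of undecidability is open.
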